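# Microswimmers controllable by first brackets

Claude

*Autonomous unpublished manuscript*

## To leading order, optimal small strokes have at most two harmonics

**Abstract.** This paper concerns a low Reynolds number swimmer with any finite number of shape variables, which must achieve $m$ prescribed components of a displacement in one stroke with the least energy. In the quadratic approximation for small strokes, every optimal stroke is shown to be a sum of at most $\lfloor\sqrt m\rfloor$ ellipses, travelled with frequencies $1,2,\dots$ It is thus an ellipse for a swimmer moving in a plane, and has at most two harmonics for one moving in space. Among control systems of this type the bound is sharp for every $m$. If the first Lie brackets span the prescribed directions, the result passes to the exact nonlinear dynamics. For $m\le7$, every exact minimizer for a small displacement $\delta$ then has size of order $|\delta|^{1/2}$ and differs from such a sum by $\mathcal O(|\delta|)$, an order that cannot be improved in general. No symmetry or genericity is assumed.

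## 1. Introduction

A body a few micrometers long gets no help from inertia when it swims. Since the work of Taylor [Tay51], Lighthill [Lig52] and Purcell [Pur77], it has been understood that its motion depends only on the sequence of shapes it assumes, and that a sequence which retraces itself leads nowhere. The swimmer must run through a loop in its space of shapes, called a *stroke*. The resulting displacement is the holonomy of a connection determined by the Stokes equations [SW89].

Two questions follow. The first, *controllability*, asks which displacements strokes can produce. It is settled for many model swimmers (see, e.g., [ADH+13]). The second, *optimal control*, asks which stroke produces a given displacement with the least dissipation. It is usually treated numerically, and the analytic answers concern small strokes.

Alouges and Di Fratta [ADF18, ADF20] found that the optimal small strokes of the parking 3-sphere swimmer $\mathsf{sPr}_3$ are ellipses, whatever planar translation and rotation is required. Their proof uses the cross product of $\mathbb R^3$, and so the fact that there are exactly three shape variables. The four-sphere swimmer, which moves in space, was solved with bivectors in [ALW22]. In both cases the displacement determines all the signed areas enclosed by the stroke. This is the problem of Gaveau [Gav77] and Brockett [Bro82], whose solutions in $\mathbb R^N$ use up to $\lfloor N/2\rfloor$ frequencies. With more shape variables the areas are no longer determined, and one must also optimize over them. Ellipses remain optimal when a single component of the displacement is prescribed [ADG+19].

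The aim of this paper is to find how complicated an optimal small stroke can be for a general swimmer. The bound depends only on the number $m$ of prescribed components. There are two main results.

- Theorem 4 concerns the quadratic small-stroke problem. Every minimizer contains only the first $\lfloor\sqrt m\rfloor$ harmonics, and the energy of any stroke in the remaining harmonics is bounded, with a sharp constant, by its excess over the minimum. This gives ellipses in the plane ($m=3$) and at most two harmonics in space ($m=6$).
- Theorem 12 concerns the exact dynamics and energy, for small displacements, when the first brackets span the prescribed directions (Condition 2). For $m\le7$, every exact minimizer has the same form up to an error quadratic in its amplitude. A weaker estimate holds for all $m$.

In the quadratic model we also determine what can be gained by alternating different strokes rather than repeating one. Nothing is gained in the plane, while in space up to one third of the energy can be saved (Corollary 10 and Proposition 11).

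In geometric terms, Theorem 4 describes the shortest paths from the identity to the second layer of any step-two Carnot group of corank $m$. Theorem 12 concerns the isoholonomic problem [Mon90] for small holonomies. The closest earlier work in that setting is the following. Gauthier and Zakalyukin [GZ05, GZ06] (see the survey [BG13]) found that, by a convexity property, generic step-two motion planning problems of corank at most three reduce to the contact case. They also found that the reduction fails in higher corank. The existence of an elliptic minimizer for $m\le3$ should be credited to them. Agrachev, Gentile and Lerario [AGL15] showed that, for generic groups and generic targets in the second layer, geodesics have at most $m$ frequencies. To our knowledge, the sharp bound $\lfloor\sqrt m\rfloor$, its stable form and its version for exact minimizers are new.

The proof of Theorem 4 combines two known tools. One is the ordering of eigenvalues against frequencies, which underlies [Gav77, Bro82] and appears in Hermitian form in [BHY26]. The other is the rank reduction of Barvinok [Bar95] and Pataki [Pat98]. It applies because the reduced energy is *concave*. Theorem 12 needs a further argument, since the minimizers of the quadratic problem may be degenerate and the implicit function theorem is not available. We use a rank reduction whose energy gain controls the square of the distance moved.

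The paper is arranged as follows. Section 2 introduces the control system, and section 3 derives its form for small strokes. Section 4 treats the quadratic problem, and section 5 the exact one.

## 2. The general swimmer as a control system

The state of the swimmer consists of two sets of variables:

- The **shape** $\xi$, in an open set $\mathcal M\subseteq\mathbb R^N$ containing the reference shape $0$.
- The **position** $p$, in a matrix Lie group. This is $SE(2)$ for motion in a plane and $SE(3)$ for motion in space.

Let $I:=[0,2\pi]$. The Stokes equations are linear and invariant under rigid motions, so the balance of forces and torques takes the form (cf. [SW89, ADH+13])

$$\dot p=p\,F(\xi)\dot\xi,\qquad p(0)=\mathrm{Id},\tag{1}$$

where $F(\xi)$ is a linear map from $\mathbb R^N$ to the Lie algebra. The dissipated energy is

$$\mathcal G(\xi):=\int_I\mathfrak g(\xi)\dot\xi\cdot\dot\xi\,\mathrm dt,\tag{2}$$

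with $\mathfrak g(\xi)$ symmetric and positive definite. We assume that $F$ and $\mathfrak g$ are smooth. For assemblies of balls they are analytic [ADH+13]. Nothing else about the fluid will be used.

A **stroke** is a function $\xi$ in the periodic Sobolev space $H^1_\sharp(I,\mathbb R^N)$ with $\xi(0)=0$. We set

$$G:=\mathfrak g(0),\qquad |u|_G^2:=Gu\cdot u,\qquad\|\xi\|^2:=\int_I|\dot\xi|_G^2\,\mathrm dt.\tag{3}$$

The prescribed components of the displacement are given by a smooth map $\Pi$ from a neighbourhood of $\mathrm{Id}$ to $\mathbb R^m$, with $m\ge1$ and $\Pi(\mathrm{Id})=0$. To prescribe the whole displacement one takes a chart of the group, so that $m=3$ in the plane and $m=6$ in space. The **net displacement** of a stroke is $D(\xi):=\Pi(p(2\pi))$, whenever this is defined. The **exact problem** is

$$V(\delta):=\inf\{\mathcal G(\xi):\ \xi\text{ a stroke with values in }\mathcal M,\ D(\xi)=\delta\}.\tag{4}$$

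## 3. The control system for small strokes

Define the skew-symmetric bilinear map $K:\mathbb R^N\times\mathbb R^N\to\mathbb R^m$ and the quadratic map $A$ by

$$\begin{aligned}K(u,v)&:=\mathrm d\Pi(\mathrm{Id})\big(\partial_uF(0)v-\partial_vF(0)u+[F(0)u,F(0)v]\big),\\ A(\xi)&:=\frac12\int_IK(\xi,\dot\xi)\,\mathrm dt.\end{aligned}\tag{5}$$

Thus $K$ records the prescribed components of the first Lie brackets of the control fields at the reference shape.

**PROPOSITION 1.** *In a neighbourhood of the zero stroke,*

$$\mathcal G(\xi)=\|\xi\|^2+R_0(\xi),\qquad D(\xi)=A(\xi)+R_1(\xi),\tag{6}$$

*where $R_0$ and $R_1$ are smooth, vanish at $0$, and have differentials of norm $\mathcal O(\|\xi\|^2)$.*

**Proof.** The functional $\mathcal G$ is smooth near $0$, and so is the map $\xi\mapsto a:=F(\xi)\dot\xi\in L^2$. The solution of (1) is a convergent power series in $a$:

$$p(2\pi)=\mathrm{Id}+\int_Ia(t)\,\mathrm dt+\iint_{s<t}a(s)a(t)\,\mathrm ds\,\mathrm dt+\cdots$$

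Hence $D$ is smooth, and it suffices to identify the Taylor polynomials of order two. That of $\mathcal G$ is $\|\xi\|^2$. The linear term of $p(2\pi)$ vanishes by periodicity, and its quadratic term is

$$\int_I\Big(\partial_\xi F(0)\dot\xi+(F(0)\xi)(F(0)\dot\xi)\Big)\,\mathrm dt.$$

The part of the integrand that is symmetric in $(\xi,\dot\xi)$ is a time derivative. The skew-symmetric part gives $A(\xi)$ after applying $\mathrm d\Pi(\mathrm{Id})$. $\square$

Dropping the remainders gives the **quadratic problem**, posed over all strokes in $\mathbb R^N$:

$$E(\delta):=\inf\{\|\xi\|^2:\ A(\xi)=\delta\}.\tag{7}$$

The function $E$ is positively homogeneous of degree one. Adding a constant to $\xi$ changes neither $A(\xi)$ nor $\|\xi\|$, so in (7) one may equally centre the strokes at the origin, as in [ADF18].

**CONDITION 2.** (FIRST BRACKETS) *The vectors $K(u,v)$, with $u,v\in\mathbb R^N$, span $\mathbb R^m$.*

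**Remark 3.** For the quadratic problem this is no restriction. The map $A$ takes its values in the span of $K$, and replacing $\mathbb R^m$ by this span can only decrease $m$. For the exact problem it is a real hypothesis. It is the rank condition through which controllability of $\mathsf{sPr}_3$ and of the four-sphere swimmer is proved in [ADH+13].

From now on Condition 2 is assumed, and

$$r:=\lfloor\sqrt m\rfloor.$$

## 4. Energy minimizing strokes of the quadratic problem

Every stroke has a Fourier expansion

$$\xi(t)=\sum_{n\ge1}\big((\cos nt-1)u_n+(\sin nt)v_n\big).\tag{8}$$

We write $\xi^{>r}$ for the sum of the terms with $n>r$. For $\lambda\in\mathbb R^m$, define the real skew-symmetric matrix $K_\lambda$ and the Hermitian matrix $\Omega_\lambda$ by

$$u\cdot K_\lambda v:=\lambda\cdot K(G^{-1/2}u,G^{-1/2}v),\qquad\Omega_\lambda:=-\tfrac{\mathrm i}2K_\lambda.\tag{9}$$

Since $\overline{\Omega_\lambda}=-\Omega_\lambda$, complex conjugation exchanges the eigenspaces of $\Omega_\lambda$ with opposite eigenvalues. We denote the operator norm by $|\cdot|_{\rm op}$ and the order on Hermitian matrices by $\preceq$.

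**THEOREM 4.** *Assume Condition 2. For every $\delta\in\mathbb R^m$ the quadratic problem (7) has a minimizer, and the following hold.*

*(i) Every minimizer has the form*

$$\xi(t)=\sum_{n=1}^r\big((\cos nt-1)u_n+(\sin nt)v_n\big),\tag{10}$$

*where*

$$u_1,v_1,\dots,u_r,v_r\ \text{ are pairwise $G$-orthogonal},\qquad|u_n|_G=|v_n|_G.\tag{11}$$

*Moreover $|u_1|_G^2\ge2|u_2|_G^2\ge\dots\ge r|u_r|_G^2\ge0$.*

*(ii) Every stroke with $A(\xi)=\delta$ satisfies*

$$\|\xi\|^2\ge E(\delta)+\frac1{r+1}\|\xi^{>r}\|^2.\tag{12}$$

*(iii) For every minimizer there is $\lambda\in\mathbb R^m$ with $|\Omega_\lambda|_{\rm op}\le r$, $E(\delta)=\lambda\cdot\delta$ and*

$$(\Omega_\lambda-n)\,G^{1/2}(u_n+\mathrm iv_n)=0,\qquad n=1,\dots,r.\tag{13}$$

*(iv) The minimal energy is*

$$E(\delta)=\max\{\lambda\cdot\delta:\ |\Omega_\lambda|_{\rm op}\le1\}\qquad\text{if }m\le3,\tag{14}$$

$$E(\delta)=\min_{y\in\mathbb C^N,\ |y|=1}\ \max\{\lambda\cdot\delta:\ \Omega_\lambda\preceq2\,\mathrm{Id}-yy^*\}\qquad\text{if }4\le m\le8.\tag{15}$$

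**Remark 5.** In the metric $G$, the stroke (10) is a sum of circular motions in mutually orthogonal planes. For a planar swimmer, (14) says that $E$ is a norm and is computed by a convex problem in at most three unknowns, however large $N$ is. For $\mathsf{sPr}_3$, in the notation of [ADF18], one has $K(u,v)=2\Lambda_{\mathfrak h}U^{\mathsf T}(u\times v)$. Hence

$$|\Omega_\lambda|_{\rm op}=(\det\Lambda_{\mathfrak g})^{-1/2}|\Lambda_{\mathfrak g}^{1/2}\Lambda_{\mathfrak h}\lambda|,$$

and (14) returns the value $|\omega|$ found there.

The proof has four steps. STEP$_1$ (section 4.1) encodes a stroke as a sequence of complex vectors. STEP$_2$ (section 4.2) replaces the sequence by one Hermitian matrix. The constraint becomes linear, and the energy is bounded below by a concave function. STEP$_3$ (section 4.3) minimizes this function. STEP$_4$ (section 4.4) examines the cases of equality.

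### 4.1. G-orthogonalization and Fourier series: from $H^1_\sharp(I,\mathbb R^N)$ to sequences

After the change of variables $\xi\mapsto G^{1/2}\xi$, we assume in all proofs that $G=\mathrm{Id}$. We identify the stroke (8) with the sequence $z=(z_n)_{n\ge1}$, where

$$z_n:=\sqrt{\pi n}\,(u_n+\mathrm iv_n)\in\mathbb C^N.$$

Set $Q(u+\mathrm iv):=K(u,v)$. Parseval's identity gives

$$\|z\|^2=\sum_{n\ge1}n|z_n|^2,\qquad A(z)=\sum_{n\ge1}Q(z_n),\tag{16}$$

and (9) gives, for $y\in\mathbb C^N$,

$$\lambda\cdot Q(y)=y^*\Omega_\lambda y,\qquad Q(\bar y)=-Q(y).\tag{17}$$

Condition (11) says exactly that $z_1,\dots,z_r,\bar z_1,\dots,\bar z_r$ are pairwise orthogonal in $\mathbb C^N$.

By Condition 2 we can fix $\varphi_1,\dots,\varphi_m\in\mathbb C^N$ such that the $Q(\varphi_j)$ form a basis of $\mathbb R^m$. Put $\varphi_{m+j}:=\bar\varphi_j$. Taking the positive and negative parts of the coordinates in this basis, we write each $q\in\mathbb R^m$ as

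$$q=\sum_{j=1}^{2m}q_jQ(\varphi_j),\qquad0\le q_j\le C|q|,\tag{18}$$

with $q_j$ continuous in $q$. In particular, the constraint in (7) can always be met.

### 4.2. From sequences to Hermitian matrices

For a Hermitian $N\times N$ matrix $H$, define $\mathcal A(H)\in\mathbb R^m$ by $\lambda\cdot\mathcal A(H)=\operatorname{tr}(\Omega_\lambda H)$. Set

$$\mathcal S_\delta:=\{H\succeq0:\ \mathcal A(H)=\delta\},\qquad H(z):=\sum_{n\ge1}z_nz_n^*.$$

Then $A(z)=\mathcal A(H(z))$. The set $\mathcal S_\delta$ is closed, convex and nonempty.

Let $\mu_1(H)\ge\mu_2(H)\ge\cdots$ be the eigenvalues of $H\succeq0$, continued by zeros. We weight them by the frequencies, *truncated at $r$*:

$$\Phi(H):=\sum_{j\ge1}\min(j,r)\,\mu_j(H)=\sum_{k=0}^{r-1}\sum_{j>k}\mu_j(H).\tag{19}$$

**LEMMA 6.** *The function $\Phi$ is concave. Given a stroke $z$, let $P_k$ be the orthogonal projection onto $\{z_1,\dots,z_k\}^\perp$, with $P_0=\mathrm{Id}$, and let $W_z:=P_0+\dots+P_{r-1}$. Then $\operatorname{tr}(W_zH)\ge\Phi(H)$ for all $H\succeq0$, and*

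$$\sum_{n\ge1}\min(n,r)|z_n|^2\ \ge\ \operatorname{tr}(W_zH(z))\ \ge\ \Phi(H(z)).\tag{20}$$

*If the first inequality is an equality, then $W_zz_n=nz_n$ for $n\le r$.*

**Proof.** By Ky Fan's principle, $\sum_{j>k}\mu_j(H)$ is the minimum of $\operatorname{tr}(PH)$ over the orthogonal projections $P$ whose kernel has dimension at most $k$. A minimum of linear functions is concave, so $\Phi$ is concave. The same principle gives $\operatorname{tr}(W_zH)\ge\Phi(H)$. Next,

$$\sum_{n>k}|z_n|^2\ge\sum_{n>k}|P_kz_n|^2=\operatorname{tr}(P_kH(z)).$$

Summing over $0\le k<r$ gives (20). Equality forces $P_kz_n=z_n$ for these $k$ and all $n>k$. Since $P_kz_n=0$ for $n\le k$, the last assertion follows. $\square$

### 4.3. The finite dimensional minimization: minimization of $\Phi$

The following is the argument of [Bar95, Pat98], applied to a concave function of a Hermitian matrix.

**PROPOSITION 7.** *Let $\Psi$ be continuous and concave on $\mathcal S_\delta$, with $\Psi\ge\operatorname{tr}$. Then $\Psi$ attains its minimum at a matrix of rank at most $r$.*

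**Proof.** The sublevel sets are compact, so minimizers exist. Take one of least rank $s$, and write it as $ZZ^*$ with $Z$ of size $N\times s$. Suppose that $s^2>m$. The Hermitian $s\times s$ matrices form a real space of dimension $s^2$, so one of them, $S\ne0$, satisfies $\mathcal A(ZSZ^*)=0$.

The matrix $H_t:=Z(\mathrm{Id}+tS)Z^*$ belongs to $\mathcal S_\delta$ for $t$ in the closed interval $\{t:\mathrm{Id}+tS\succeq0\}$. This interval has $0$ in its interior and has a finite endpoint. The concave function $t\mapsto\Psi(H_t)$ has an interior minimum, so it is constant. At the endpoint we obtain a minimizer of smaller rank, a contradiction. $\square$

**COROLLARY 8.** *Problem (7) has a minimizer, and $E(\delta)=\min_{\mathcal S_\delta}\Phi$. If $A(z)=\delta$, then*

$$\|z\|^2\ge E(\delta)+\sum_{n>r}(n-r)|z_n|^2.\tag{21}$$

**Proof.** By (16) and (20), inequality (21) holds with $\min_{\mathcal S_\delta}\Phi$ in place of $E(\delta)$. Let $H$ minimize $\Phi$ on $\mathcal S_\delta$ and have rank $s\le r$. Write $H=\sum_{j\le s}\mu_jy_jy_j^*$ with the $y_j$ orthonormal. The stroke $(\sqrt{\mu_1}y_1,\dots,\sqrt{\mu_s}y_s,0,\dots)$ has displacement $\delta$ and energy $\sum_jj\mu_j=\Phi(H)$. It is therefore a minimizer, and $E(\delta)=\Phi(H)$. $\square$

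We also need the usual semidefinite duality.

**LEMMA 9.** *If $W$ is Hermitian and positive definite, then*

$$\min_{H\in\mathcal S_\delta}\operatorname{tr}(WH)=\max\{\lambda\cdot\delta:\ \Omega_\lambda\preceq W\}.$$

**Proof.** Call the left side $f(\delta)$. If $\Omega_\lambda\preceq W$, then clearly $\lambda\cdot\delta\le f(\delta)$. The function $f$ is finite, subadditive and positively homogeneous on $\mathbb R^m$. By the Hahn–Banach theorem there is $\lambda$ with $\lambda\cdot q\le f(q)$ for all $q$, and with equality at $\delta$. Taking $q=Q(y)$ gives $y^*\Omega_\lambda y\le y^*Wy$ for every $y$. $\square$

### 4.4. The form of the minimizers

We now prove Theorem 4. Existence is in Corollary 8. Since $n-r\ge n/(r+1)$ for $n>r$, inequality (21) implies (ii).

Let $z$ be a minimizer. By (21), $z_n=0$ for $n>r$. Exchanging $z_j$ and $z_l$, with $j<l$, preserves $A$ and changes the energy by $(l-j)(|z_j|^2-|z_l|^2)$. Hence $|z_1|\ge\dots\ge|z_r|$.

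The three quantities in (20) all equal $E(\delta)$. By Lemma 6, $W_zz_n=nz_n$, and $H(z)$ minimizes $\operatorname{tr}(W_zH)$ on $\mathcal S_\delta$. Since $\mathrm{Id}\preceq W_z\preceq r\,\mathrm{Id}$, Lemma 9 provides $\lambda$ with $\Omega_\lambda\preceq W_z$ and $\lambda\cdot\delta=E(\delta)$. The spectrum of $\Omega_\lambda$ is symmetric, so $|\Omega_\lambda|_{\rm op}\le r$. Furthermore

$$\sum_nz_n^*(W_z-\Omega_\lambda)z_n=E(\delta)-\lambda\cdot\delta=0.$$

As $W_z-\Omega_\lambda\succeq0$, we get $\Omega_\lambda z_n=nz_n$, which proves (iii).

Conjugating gives $\Omega_\lambda\bar z_n=-n\bar z_n$. Eigenspaces of distinct eigenvalues are orthogonal, so (11) holds. Then $|z_n|^2=2\pi n|u_n|^2$, and (i) follows.

Finally, $\Phi(H)=\operatorname{tr}H$ when $r=1$, and $\Phi(H)=\min_{|y|=1}\operatorname{tr}((2\,\mathrm{Id}-yy^*)H)$ when $r=2$. Corollary 8 and Lemma 9 give (iv). $\square$

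### 4.5. Alternating strokes and sharpness

In the quadratic model the displacements of successive strokes add up. A swimmer that needs a mean displacement $\delta$ per period may therefore cycle through several different strokes. Set

$$E_*(\delta):=\min_{H\in\mathcal S_\delta}\operatorname{tr}H=\max\{\lambda\cdot\delta:\ |\Omega_\lambda|_{\rm op}\le1\}.$$

**COROLLARY 10.** *In the quadratic model, the least mean energy of a finite cycle of strokes with mean displacement $\delta\ne0$ is $E_*(\delta)$. It is attained by a cycle of at most $r$ ellipses, and*

$$E_*(\delta)\le E(\delta)\le\frac{r+1}2E_*(\delta).\tag{22}$$

**Proof.** The mean of the matrices $H(z)$ over a cycle lies in $\mathcal S_\delta$, and its trace is at most the mean energy. This gives the lower bounds.

By Proposition 7, the trace has a minimizer $H=\sum_{j\le s}\mu_jy_jy_j^*$ on $\mathcal S_\delta$ with $s\le r$. The $s$ ellipses $(\sqrt{s\mu_j}\,y_j,0,\dots)$ have mean displacement $\delta$ and mean energy $\operatorname{tr}H$. Since the $\mu_j$ are nonincreasing, $E(\delta)\le\sum_{j\le s}j\mu_j\le\frac{r+1}2\operatorname{tr}H$. $\square$

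**PROPOSITION 11.** *For every $m$ there are a control system (1)–(2) satisfying Condition 2 and a displacement $\delta$ with the following properties.*

- *Every stroke with $A(\xi)=\delta$ has at least $r$ nonzero harmonics.*
- *Equality holds on the right of (22).*
- *Equality holds in (12) for a stroke with $\xi^{>r}\ne0$.*

*Every system with $N=4$ and $m=6$ satisfying Condition 2 has such a displacement.*

**Proof.** Let $N\ge2r$, and let $(e_j)$ be the standard basis. Put $f_j:=(e_{2j-1}+\mathrm ie_{2j})/\sqrt2$ and $Z:=[f_1|\cdots|f_r]$. Then $Z^*Z=\mathrm{Id}$ and $Z^*\bar Z=0$. As $B$ ranges over the Hermitian $r\times r$ matrices, the matrices

$$ZBZ^*-\overline{ZBZ^*}\tag{23}$$

form a space of purely imaginary Hermitian matrices, of dimension $r^2\le m$. For $N$ large enough, choose $K$ so that $\lambda\mapsto\Omega_\lambda$ is injective and its range contains this space. Injectivity is equivalent to Condition 2. This $K$ comes from the system on the translation group $\mathbb R^m$ with $F(\xi)\dot\xi=\frac12K(\xi,\dot\xi)$ and $\mathfrak g=\mathrm{Id}$. If $N=4$ and $m=6$, Condition 2 makes the range equal to all purely imaginary Hermitian matrices, so it automatically contains (23).

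Take $\delta:=\mathcal A(ZZ^*)$ and $H\in\mathcal S_\delta$. Testing the constraint against (23) gives

$$Z^*HZ=\mathrm{Id}+Z^*\bar HZ\succeq\mathrm{Id}.$$

Hence $\mu_r(H)\ge1$. This proves the first property and shows that $E(\delta)\ge r(r+1)/2$. The stroke $(f_1,\dots,f_r,0,\dots)$ attains this value. Since $E_*(\delta)\le\operatorname{tr}(ZZ^*)=r$, the second property follows. The stroke $(f_1,\dots,f_{r-1},0,f_r,0,\dots)$ gives the third. $\square$

The last assertion applies to the four-sphere swimmer at the shapes where its rank condition holds (cf. [ADH+13, ALW22]). For motion in space, two harmonics and the saving of one third therefore occur in an actual Stokes flow.

## 5. Energy minimizing strokes of the exact problem

We return to problem (4), in which neither the dynamics nor the energy is approximated.

**THEOREM 12.** *Assume Condition 2. There are $\delta_0,C>0$, depending only on the control system, such that for $0<|\delta|\le\delta_0$ the exact problem (4) has a minimizer and*

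$$|V(\delta)-E(\delta)|\le C|\delta|^{3/2}.\tag{24}$$

*Every minimizer $\xi$ satisfies $C^{-1}|\delta|^{1/2}\le\|\xi\|\le C|\delta|^{1/2}$. Moreover, there is a stroke $\tilde\xi$ of the form (10)–(11) such that*

$$\|\xi-\tilde\xi\|\le\begin{cases}C|\delta|&\text{if }m\le r^2+r+1,\\ C|\delta|^{3/4}&\text{otherwise.}\end{cases}\tag{25}$$

*The first case includes every $m\le7$, and so rigid motion both in the plane and in space.*

**Remark 13.** The order $|\delta|$ cannot be improved in general, for any $m$. For the system constructed in Proposition 11, the exact and quadratic problems coincide. The displacement $\varepsilon^2\mathcal A(ZZ^*)$ has a minimizer whose coordinate $\xi_{2r-1}$ equals $c\varepsilon(\cos rt-1)$, with $c>0$ fixed. Now describe the same system in the local shape coordinates $\xi+\xi_{2r-1}^2e_1$. The minimizer acquires a harmonic of frequency $2r>r$ and amplitude $c^2\varepsilon^2/2$.

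This proof also has four steps. STEP$_1$ (section 5.1) corrects errors in the displacement at a linear cost. STEP$_2$ (section 5.2) deduces that exact minimizers are almost minimal for the quadratic problem. STEP$_3$ (section 5.3) is the main one and bounds the harmonic of order $r+1$. STEP$_4$ (section 5.4) collects the estimates.

Set $\varepsilon:=|\delta|^{1/2}$ and $d:=\delta/|\delta|$, and write strokes as $\xi=\varepsilon z$. After division by $\varepsilon^2$, the energy and the displacement become

$$\|z\|^2+R_0^\varepsilon(z),\qquad A(z)+R_1^\varepsilon(z),\qquad\text{where }R_i^\varepsilon(z):=\varepsilon^{-2}R_i(\varepsilon z).$$

By Proposition 1, on any fixed ball and for small $\varepsilon$, the maps $R_i^\varepsilon$ vanish at $0$ and have Lipschitz constant $\mathcal O(\varepsilon)$. Below, $\varepsilon$ is small, and $C$ denotes constants independent of $\varepsilon$, of $d$ and of the minimizer.

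### 5.1. Correcting the displacement

The next two lemmas are a second order open mapping argument, of the kind used for the Lipschitz regularity of step-two distances (cf. [AL09]).

**LEMMA 14.** *There is $C_1>0$ such that, for every stroke $z$, one can find a continuous map $q\mapsto w(q)$ from $\mathbb R^m$ to strokes with*

$$A(z+w(q))=A(z)+q,\qquad\|z+w(q)\|^2=\|z\|^2+\|w(q)\|^2,\qquad\|w(q)\|^2\le C_1|q|.$$

*In particular, $E$ is $C_1$-Lipschitz.*

**Proof.** Divide $\{1,\dots,2m(m+2)\}$ into $2m$ blocks $J_j$ of $m+2$ integers each. For each $j$, choose a unit vector $(\alpha_n)_{n\in J_j}\in\mathbb C^{m+2}$ such that

$$\sum_{n\in J_j}n\alpha_nz_n^*\varphi_j=0,\qquad\sum_{n\in J_j}\alpha_nz_n^*\Omega_\lambda\varphi_j=0\quad\text{for all }\lambda.$$

This is possible because these amount to $m+1$ complex linear equations. With $q_j$ as in (18), put $w_n(q):=\sqrt{q_j}\,\alpha_n\varphi_j$ for $n\in J_j$, and $w_n(q):=0$ outside the blocks. The cross terms between $z$ and $w(q)$ vanish both in the energy and in $A$. Finally, $A(w(q))=q$ and $\|w(q)\|^2\le2m(m+2)\sum_jq_j|\varphi_j|^2$. $\square$

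**LEMMA 15.** *Fix $\rho>0$. There is $C>0$ such that, for small $\varepsilon$, if $\|z\|\le\rho$ and $\eta:=|A(z)+R_1^\varepsilon(z)-d|\le1$, then*

$$\varepsilon^{-2}V(\delta)\le\|z\|^2+R_0^\varepsilon(z)+C(\eta+\varepsilon^2).\tag{26}$$

**Proof.** Let $\ell=\mathcal O(\varepsilon)$ be a Lipschitz constant of both remainders on the ball of radius $\rho+\sqrt{3C_1}$. Put $\tau:=2\eta+C_1\ell^2$, so that $\tau\le3$ for small $\varepsilon$. For $|q|\le\tau$,

$$|d-A(z)-R_1^\varepsilon(z+w(q))|\le\eta+\ell\sqrt{C_1\tau}\le\eta+\tfrac12(C_1\ell^2+\tau)=\tau.$$

By Brouwer's theorem, the map $q\mapsto d-A(z)-R_1^\varepsilon(z+w(q))$ has a fixed point with $|q|\le\tau$. The stroke $\varepsilon(z+w(q))$ then has exact displacement $\delta$. Its rescaled energy exceeds that of $z$ by at most $C_1\tau+\ell\sqrt{C_1\tau}\le(C_1+1)\tau$. $\square$

### 5.2. Existence and almost minimality

Lemma 15 with $z=0$ gives $V(\delta)\le C\varepsilon^2$. Fix a closed ball in $\mathcal M$, centred at $0$, on which $\mathfrak g\succeq\frac12\mathrm{Id}$. Leaving this ball costs a fixed positive energy. Strokes with $\mathcal G\le C\varepsilon^2$ therefore remain in it, and satisfy $\|z\|\le\rho_0$ for a constant $\rho_0$.

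A minimizing sequence thus has a subsequence that converges weakly in $H^1$ and uniformly. Along it $F(\xi)\dot\xi$ converges weakly in $L^2$, the solutions of (1) converge uniformly, and $\mathcal G$ is lower semicontinuous. Hence minimizers exist. From now on $\xi=\varepsilon z$ is any one of them.

**PROPOSITION 16.** *For every stroke $z'$,*

$$\|z\|^2\le\|z'\|^2+C\big(|A(z')-A(z)|+\varepsilon\|z'-z\|+\varepsilon^2\big).\tag{27}$$

**Proof.** If $\|z'\|\ge\rho_0$ or $|A(z')-A(z)|\ge\frac12$, this holds as soon as $C\ge2\rho_0^2$. Otherwise, the displacement error of $z'$ satisfies

$$\eta\le|A(z')-A(z)|+C\varepsilon\|z'-z\|\le1.$$

Apply (26) to $z'$. The left side equals $\|z\|^2+R_0^\varepsilon(z)$, and $|R_0^\varepsilon(z')-R_0^\varepsilon(z)|\le C\varepsilon\|z'-z\|$. $\square$

**COROLLARY 17.** *There is $\lambda\in\mathbb R^m$, with $|\lambda|\le C$, such that*

$$\sum_{n\ge1}\frac1n\,|(n-\Omega_\lambda)z_n|^2\le C\varepsilon^2.\tag{28}$$

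*Moreover, for each fixed integer $n_0$ there is $C$ such that*

$$|z_l|\le|z_j|+C\varepsilon\qquad\text{for }j<l\le n_0.\tag{29}$$

**Proof.** Take $z'=z+w$ in (27), with $\|w\|\le\varepsilon$. The terms quadratic in $w$ are $\mathcal O(\varepsilon^2)$. With $C_0$ the constant in (27), we obtain

$$\min_{\|w\|\le\varepsilon}\ \max_{|\lambda|\le C_0}\ 2\operatorname{Re}\sum_nw_n^*(n-\Omega_\lambda)z_n\ge-C\varepsilon^2.$$

The expression is continuous and affine in each of $w$ and $\lambda$, and both balls are weakly compact. By the minimax theorem, a single $\lambda$ gives this lower bound for all $\|w\|\le\varepsilon$. Minimizing over $w$ then gives (28).

Next let $z'$ be obtained by exchanging $z_j$ and $z_l$. Then (27) gives

$$(l-j)(|z_l|^2-|z_j|^2)\le C\varepsilon(|z_j|+|z_l|)+C\varepsilon^2.$$

If $|z_j|+|z_l|\le\varepsilon$, then (29) is immediate. Otherwise divide by $|z_j|+|z_l|$. $\square$

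### 5.3. The harmonic of order $r+1$

The segment used in Proposition 7 may carry a stroke a long way while saving little energy. That saving could be absorbed by the term $\varepsilon\|z'-z\|$ in (27). We therefore choose the direction of the segment, and the stroke representing its endpoint, so that the saving is comparable to $\|z'-z\|^2$.

**PROPOSITION 18.** *If $m\le r^2+r+1$, then $|z_{r+1}|\le C\varepsilon$.*

**Proof.** Put $k:=r+1$ and suppose that $|z_k|\ge\Lambda\varepsilon$. We show that this is impossible for a sufficiently large constant $\Lambda$. All constants $C$ in this proof are independent of $\Lambda$, once $\Lambda$ is large.

*An almost orthonormal frame.* By (29),

$$\Lambda\varepsilon/2\le|z_j|\le2|z_1|,\qquad j=1,\dots,k.\tag{30}$$

With $\lambda$ from Corollary 17, set

$$h_j:=|z_j|^2,\quad h:=\operatorname{diag}(h_1,\dots,h_k),\quad y_j:=\frac{z_j}{|z_j|},\quad Y:=[y_1|\cdots|y_k],\quad B:=Y^*\Omega_\lambda Y.$$

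By (28) and (30), $|(j-\Omega_\lambda)y_j|\le C/\Lambda$. The identity

$$(j-l)\,y_l^*y_j=y_l^*(j-\Omega_\lambda)y_j-\big((l-\Omega_\lambda)y_l\big)^*y_j$$

then gives

$$Y^*Y=\mathrm{Id}+\mathcal O(1/\Lambda),\qquad B=\operatorname{diag}(1,\dots,k)+\mathcal O(1/\Lambda).\tag{31}$$

In particular $B\succeq\frac12\mathrm{Id}$ for large $\Lambda$.

*The competitor.* Choose a Hermitian $k\times k$ matrix $\Delta\ne0$ with

$$\mathcal A(Y\Delta Y^*)=0,\qquad\Delta_{jj}=0\quad\text{for }1<j<k.\tag{32}$$

These are $m+k-2$ real linear equations, and the hypothesis on $m$ is exactly $m+k-2<k^2$. Changing the sign of $\Delta$ if necessary, we have $\Delta_{kk}\ge0$.

Pairing the first equation in (32) with $\lambda$ gives

$$\operatorname{tr}(B\Delta)=0.\tag{33}$$

As $B$ is positive definite, $\Delta$ has a negative eigenvalue. After multiplying $\Delta$ by a positive number, we may assume that $h+\Delta$ is positive semidefinite and singular. It is then the Gram matrix of $k$ vectors in $\mathbb C^{k-1}$. The Gram–Schmidt process gives

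$$h+\Delta=LL^*,$$

where the $k\times k$ matrix $L$ is lower triangular, has nonnegative diagonal, and has last column zero.

Let $z'_1,\dots,z'_k$ be the columns of $YL$, and let $z'_n:=z_n$ for $n>k$. Then $H(z')=H(z)+Y\Delta Y^*$, so $A(z')=A(z)$.

*The distance moved.* Put

$$\sigma^2:=\sum_{l<j}|L_{jl}|^2,\qquad T:=L-h^{1/2}.$$

We claim that every entry of $T$ is $\mathcal O(\sigma)$. Only the diagonal entries need checking.

Since $L_{kk}=0$, the last row of $L$ gives $h_k+\Delta_{kk}\le\sigma^2$. Hence

$$|T_{kk}|=|z_k|\le\sigma,\qquad0\le\Delta_{kk}\le\sigma^2.\tag{34}$$

For $1<j<k$, row $j$ of $L$ has squared norm $h_j$ by (32). So $0\le h_j-L_{jj}^2\le\sigma^2$, and therefore $|T_{jj}|\le\sigma$.

It remains to treat $T_{11}$. By (30), each of the first $k-1$ rows of $L$ has norm at most $2(L_{11}+\sqrt{h_1})$. For $l<j$ it follows that

$$|\Delta_{jl}|=\Big|\sum_{i\le l}L_{ji}\overline{L_{li}}\Big|\le2\sigma\big(L_{11}+\sqrt{h_1}\big).$$

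Solve (33) for $\Delta_{11}$, using $B_{11}\ge\frac12$, (32) and (34). This gives

$$|L_{11}^2-h_1|=|\Delta_{11}|\le C\sigma^2+C\sigma\big(L_{11}+\sqrt{h_1}\big).$$

If $L_{11}+\sqrt{h_1}\le\sigma$, then $|T_{11}|\le\sigma$. Otherwise, division by $L_{11}+\sqrt{h_1}$ gives $|T_{11}|\le C\sigma$. The claim is proved.

The first $k$ terms of $w:=z'-z$ are the columns of $YT$, and the others vanish. Thus

$$\|w\|\le C\sigma.\tag{35}$$

*The energy gained.* Since $A(z')=A(z)$, the change in energy equals the change in the quadratic form $\|\cdot\|^2-\lambda\cdot A(\cdot)$:

$$\|z'\|^2-\|z\|^2=2\operatorname{Re}\sum_{l\le k}w_l^*(l-\Omega_\lambda)z_l+\sum_{l\le k}w_l^*(l-\Omega_\lambda)w_l.$$

By (28) and (35), the first term is at most $C\varepsilon\sigma$. By (31), and because $T$ is lower triangular, the second term is

$$\sum_{j,l}(l-j)|T_{jl}|^2+\mathcal O(\sigma^2/\Lambda)\le-\sigma^2+C\sigma^2/\Lambda\le-\tfrac12\sigma^2$$

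for large $\Lambda$. Inserting these bounds in (27) gives $\frac12\sigma^2\le C\varepsilon\sigma+C\varepsilon^2$, so $\sigma\le C\varepsilon$. But $\sigma\ge|z_k|\ge\Lambda\varepsilon$ by (34). This is a contradiction when $\Lambda>C$. $\square$

### 5.4. The form of the exact minimizers

We complete the proof of Theorem 12. Lemma 15, applied to a minimizer of the quadratic problem for $d$, gives

$$\varepsilon^{-2}V(\delta)\le E(d)+C\varepsilon.$$

On the other hand $|A(z)-d|\le C\varepsilon$. By (12) and the Lipschitz continuity of $E$,

$$\varepsilon^{-2}V(\delta)\ge\|z\|^2-C\varepsilon\ge E(d)+\frac1{r+1}\|z^{>r}\|^2-C\varepsilon.$$

These two inequalities prove (24) and show that $\|z^{>r}\|\le C\varepsilon^{1/2}$ for every $m$. The bounds on $\|\xi\|$ follow from $\|z\|\le\rho_0$ and $\frac12\le|A(z)|\le C\|z\|^2$.

Suppose now that $m\le r^2+r+1$. As $\lambda$ is bounded, we can fix an integer $n_0>r$, depending only on the system, with $n_0\ge2|\Omega_\lambda|_{\rm op}$. For $r<n\le n_0$, Proposition 18 and (29) give $|z_n|\le C\varepsilon$. For $n>n_0$ we have $|(n-\Omega_\lambda)z_n|\ge n|z_n|/2$, so (28) gives $\sum_{n>n_0}n|z_n|^2\le C\varepsilon^2$. In this case, therefore, $\|z^{>r}\|\le C\varepsilon$.

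It remains to arrange (11), for any $m$. For $n\le r$, let $\tilde z_n$ be the projection of $z_n$ onto the spectral subspace of $\Omega_\lambda$ for the interval $(n-\frac12,n+\frac12)$. Put $\tilde z_n:=0$ for $n>r$. By (28),

$$|z_n-\tilde z_n|\le2|(n-\Omega_\lambda)z_n|\le C\varepsilon\qquad\text{for }n\le r.$$

The vectors $\tilde z_1,\dots,\tilde z_r$ and their conjugates lie in spectral subspaces of disjoint intervals, so they are pairwise orthogonal. The stroke $\tilde\xi:=\varepsilon\tilde z$ thus has the form (10)–(11), and

$$\|\xi-\tilde\xi\|\le C\varepsilon^2+\varepsilon\|z^{>r}\|.$$

This gives (25) in both cases. $\square$

## 6. Conclusions

The ellipses found for $\mathsf{sPr}_3$ owe nothing to its symmetries or to its number of arms. They occur because a planar rigid displacement has three components, and a second harmonic can be optimal only when at least four are prescribed. A third harmonic requires at least nine, so it never enters the leading order optimum for a single rigid displacement in space. Under Condition 2, exact minimizers for small displacements obey the same law, with the errors given in (25).

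Nothing is proved here about strokes of large amplitude. The exact problem is not treated when Condition 2 fails, as it does for Purcell's three-link swimmer with all three components prescribed. The exponent $3/4$ in (25), which first appears at $m=8$, is not claimed to be optimal.
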